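# False Alarms and Detection Delay in Adaptive Networks: Exact Asymptotics and the Cost of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of an adaptive network track a changing hypothesis by running a diffusion algorithm with a small constant step-size $\mu$. Matta, Braca, Marano and Sayed found the exact asymptotics of the probability that one agent errs at one instant. We determine the law of the whole error process, across agents and over time. As $\mu\to0$, errors occur in episodes that form a marked Poisson process with an explicit intensity. For every agent, and for every monotone voting or confirmation rule, we obtain the mean time to a false alarm up to a factor $1+o(1)$ and the mean detection delay up to an additive $o(1)$. The data may be lattice-valued and dependent across agents. Together, the two formulas give the number of samples by which a rule lags behind the centralized recursion at the same false-alarm rate. For likelihood ratios, an agent that thresholds its own state lags by a hitting time of the network when the data are Gaussian, and the worst agent lags by the order of the mixing time when they are bounded. No local rule can lag by much less than the mean graph distance. One integer counter per agent brings the lag down to the order of the diameter on every bounded-degree graph.

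## I. Introduction and Motivation

An adaptive network is a group of agents that observe streaming data, consult their neighbors, and keep revising a decision about a state of nature that may change at any time. A constant step-size $\mu$ lets them forget old data, at the price of a small but persistent error probability. Matta, Braca, Marano and Sayed [1] computed this probability up to a factor $1+o(1)$. They found that all agents share one exponent and that connectivity enters through a constant factor.

That probability is the fraction of time during which an agent is wrong, and it leaves three questions open.

- *How often does an agent go wrong?* Suppose two agents are each wrong one time in a million, the first in isolated instants and the second in runs of a hundred. The first then raises a hundred times as many false alarms.
- *Do agents go wrong together?* This decides whether a vote among them is useful.
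- *What does connectivity cost in reaction time?* The closing discussion of [1] notes that a comparison of combination policies is incomplete without the transient behavior.

The last question requires high precision. A constant factor in the false-alarm rate is worth a bounded number of samples of delay, whereas the delay has order $1/\mu$ and fluctuates on the scale $\mu^{-1/2}$. This paper answers all three questions at that precision.

### A. Related Work

Steady-state exponents for diffusion detection were obtained in [2], refined in [1], and extended to adaptive social learning in [3]. Adaptation times were estimated in [3], [4] at order $1/\mu$, where the combination policy has little effect [4].

For a fixed hypothesis and non-adaptive learning, the constant-factor loss of an agent was bounded in [5] and computed for Gaussian data in [6]. Recently, [7] identified the smallest loss of any decentralized strategy and interpreted it as a delay equal to a mean graph distance. Theorem 4(ii) below is a counterpart of that bound for change detection. All these results concern the error probability at a single instant. A consensus version of Page's test was studied by approximate methods in [8].

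With one agent, the recursion is the exponentially weighted moving average (EWMA) chart [9]. Martingale identities and bounds for its run length appear in [10], and corrected Gaussian approximations in [11]. We know of no earlier proof of the sharp small-$\mu$ constants for general data, even for one agent.

Several ideas come from extreme-value theory and sequential analysis. Our constant $H_F$ is of Pickands type [12], the limit measure is of Brown–Resnick type [13], and the episodes are an instance of Poisson clumping [14]. The combination of a change of measure with a local limit theorem follows [15], [16]. The delay expansion is in the spirit of nonlinear renewal theory [17]. The counter in Section IV is a classical termination-detection device [18].

### B. Summary of Main Result

Let $\tau_F$ be the first time at which a decision rule $F$ declares $\mathcal H_1$. We prove that

$$
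\boxed{\ \mathbb E_0[\tau_F]\sim\frac1{H_F\,\mathscr P_\mu},\qquad 
\mathbb E_1[\tau_F]=\mathscr D_\mu-\frac{\mathbb E_1[M_F]}{d}+o(1).\ }
$$

Here $\mathscr P_\mu$, $\mathscr D_\mu$ and $d$ are explicit and depend on the network only through its Perron eigenvector. The constants $H_F$ and $\mathbb E_1[M_F]$ carry the effect of the topology and of the rule. They do not depend on $\mu$, and both are expectations of the running maximum of one non-adaptive consensus process.

The first formula follows from a description of all errors in the network (Theorems 1 and 2). Its one-point case is the main theorem of [1], now without the non-lattice assumption. The second formula is Theorem 3. Theorem 4 turns the two into statements about the graph.

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones column. The symbols $\mathbb P_i,\mathbb E_i$ refer to hypothesis $\mathcal H_i$. We write $f\sim g$ when $f/g\to1$ as $\mu\to0$. The letters $c,C$ denote positive constants that do not depend on $\mu$ and may change from line to line.

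## II. Problem Formulation

### A. Diffusion Strategy

There are $S$ agents. Their local statistics at time $n$ form the column $x(n)$, and their states obey the adapt-then-combine recursion

$$
y(n)=A\,[\lambda y(n-1)+\mu x(n)],\qquad \lambda=1-\mu,\qquad h=-\ln\lambda .
$$

The matrix $A$ is right-stochastic and primitive, with Perron row vector $p$. Let $b_k(i)$ be row $k$ of $A^i$, and let $Q_i=A^i-\mathbf 1p$. Then $\|Q_i\|\le C\varrho^i$ for some $\varrho<1$.

Under each hypothesis, the vectors $x(n)$ are i.i.d. over time, their moment generating function is finite everywhere, and $px(n)$ is not constant. Their entries may be dependent and differently distributed. The threshold $\gamma$ satisfies

$$
\mathbb E_0[px]<\gamma<\mathbb E_1[px],\qquad \mathbb P_0[px>\gamma]>0 .
$$

### B. Steady State and Free Process

Put $z(n)=x(n)-\gamma\mathbf 1$ and $\zeta(n)=pz(n)$. The magnified state $Y(n)=(y(n)-\gamma\mathbf 1)/\mu$ and its average $U(n)=pY(n)$ satisfy

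$$
Y(n)=A[\lambda Y(n-1)+z(n)],\qquad U(n)=\lambda U(n-1)+\zeta(n). \tag{1}
$$

In steady state,

$$
U(n)=\sum_{i\ge0}\lambda^i\zeta(n-i),\qquad Y(n)=U(n)\mathbf 1+\sum_{i\ge0}\lambda^iQ_{i+1}z(n-i). \tag{2}
$$

Setting $\lambda=1$ in (1) gives the *free process*, which we normalize by $pZ(0)=0$:

$$
Z(n)=W(n)\mathbf 1+\eta(n),\qquad \eta(n)=\sum_{i\ge0}Q_{i+1}z(n-i),\qquad n\in\mathbb Z. \tag{3}
$$

Here $W$ is the two-sided random walk with $W(0)=0$ and $W(n)-W(n-1)=\zeta(n)$.

### C. The Inference Problem

A *rule* is a real function $F$ of the last $r+1$ states, for some fixed $r$. It must be nondecreasing in every entry, and must increase by $a$ when all entries increase by $a$. We write $F_n(Y)=F(Y(n),\dots,Y(n-r))$. An *alarm* occurs at time $n$ if $F_n(Y)>0$, and $\tau_F$ is the first alarm time $n\ge1$.

Every rule is 1-Lipschitz, and it lies within $|F(0)|$ of the range of its arguments. The following are examples.

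- $F=Y_k(n)$ is the test of agent $k$ studied in [1]. We use the subscript $k$ for it.
- $F=U(n)$ is the centralized recursion. We use the subscript $c$ for it.
- An order statistic of several entries is a vote among agents, over time, or both.
- $F-a$ is the rule $F$ with its threshold raised by $\mu a$.

When the network is not in steady state, it starts from a fixed $y(0)$ with $\max_ky_k(0)<\gamma$, and we set $Y(n)=Y(0)$ for $n<0$.

## III. Main Theorems

We first collect the quantities that appear in the statements.

- *Local generating functions.* Let $\chi(v)=\ln\mathbb E_0[e^{vz}]$ for row vectors $v$, and $\kappa(t)=\chi(tp)$. Let $\theta>0$ be the unique positive root of $\kappa$.

- *Basic probability.* Let
$$
\Phi=-\int_0^\theta\frac{\kappa(t)}t\,dt,\qquad 
\mathscr P_\mu=\sqrt{\frac{\mu}{2\pi\theta\kappa'(\theta)}}\;e^{-\Phi/h}.
$$
The numbers $\theta$ and $\Phi$ are $\theta_\gamma$ and $\Phi(\gamma)$ of [1].

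- *Limit measure.* Under $\mathbb P^*$, the inputs $z(n)$ are independent. They have their $\mathcal H_0$ law for $n>0$, and that law multiplied by $e^{\theta\zeta}$ for $n\le0$. For $u\in\mathbb R$, let $\mathcal A(u)=\{(n,F):u+F_n(Z)>0\}$. For a collection $\mathcal B$ of alarm configurations, define
$$
\mathbb M(\mathcal B)=\int_{\mathbb R}\theta e^{-\theta u}\,\mathbb P^*[\mathcal A(u)\in\mathcal B]\,du .
$$

- *Constants of a rule.* Let $M_F=\sup_{n\le0}F_n(Z)$ and $M_F'=\sup_{n\le-1}F_n(Z)$, and put
$$
K_F=\mathbb E^*\big[e^{\theta F_0(Z)}\big],\qquad H_F=\mathbb E^*\big[e^{\theta M_F}-e^{\theta M_F'}\big].
$$

**THEOREM 1 (Joint error probabilities).** *In steady state under $\mathcal H_0$, for every finite nonempty set $\mathcal N$ of pairs $(n,F)$,*

$$
\mathbb P_0\big[F_n(Y)>0\text{ for some }(n,F)\in\mathcal N\big]\sim
\mathscr P_\mu\;\mathbb E^*\Big[\exp\Big(\theta\max_{(n,F)\in\mathcal N}F_n(Z)\Big)\Big]. \tag{4}
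$$

*Consequently, $\mathbb P_0[\mathcal B]/\mathscr P_\mu\to\mathbb M(\mathcal B)$ for every event $\mathcal B$ that depends on finitely many alarm indicators and entails at least one alarm.*

*Proof:* See Appendix B. □

**REMARK I.** For one agent at one instant, (4) reads

$$
\mathbb P_0[y_k>\gamma]\sim K_k\mathscr P_\mu,\qquad \ln K_k=\sum_{i\ge1}\chi(\theta b_k(i)). \tag{5}
$$

This is equivalent to Theorem 3 of [1]. Remark V of that paper asks whether lattice data require a correction. They do not, because the weights $\lambda^i$ sweep a continuum of scales. Type-II errors are covered by reversing signs and exchanging the hypotheses.

Now fix a finite family $\mathcal F$ of rules, for instance the $S$ individual tests. Their maximum $F^{\max}$ is again a rule. Let $n_\mu=\lceil1/\mu\rceil$. An *episode* starts at time $n$ if $F^{\max}$ raises an alarm at $n$ and at none of the preceding $n_\mu$ instants. The *pattern* of the episode is

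$$
\{(j,F):\ 0\le j\le n_\mu,\ F\in\mathcal F,\ F_{n+j}(Y)>0\}.
$$

**THEOREM 2 (Error process and false alarms).** *For every rule, $0<H_F\le K_F$. Moreover, under $\mathcal H_0$:*

*i) In steady state, with time multiplied by $\mathscr P_\mu$, the episodes converge in distribution to a marked Poisson process. Its total rate is $H_{F^{\max}}$. A finite pattern $\sigma$ whose earliest time is $0$ occurs at rate $\mathbb M(\mathcal A=\sigma)$, where $\mathcal A$ is restricted to $\mathcal F$.*

*ii) For every rule and every fixed initial state, $H_F\mathscr P_\mu\tau_F$ converges in distribution to a unit exponential, and*

$$
\boxed{\ \mathbb E_0[\tau_F]\sim\frac1{H_F}\sqrt{\frac{2\pi\theta\kappa'(\theta)}{\mu}}\;e^{\Phi/h}.\ } \tag{6}
$$

*iii) For the centralized recursion,*

$$
H_c=\exp\Big\{-\sum_{n\ge1}\frac1n\,\mathbb E_0\big[\min(1,e^{\theta W(n)})\big]\Big\}. \tag{7}
$$

*Proof:* See Appendix C. □

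**REMARK II.** The ratio $K_F/H_F$ is the mean number of alarms in a limiting episode of $F$. It is the information missing from (5). For $S=1$, formulas (6) and (7) give the run length of the EWMA chart for any data law with finite moment generating function.

For the delay, let $d=\mathbb E_1[\zeta]>0$, $\sigma_1^2=\mathrm{VAR}_1[\zeta]$ and $d_0=\mathbb E_1[px]-py(0)$. In $\mathbb E_1[M_F]$, all inputs of the free process follow $\mathcal H_1$.

**THEOREM 3 (Detection delay).** *If the data follow $\mathcal H_1$ from time $1$ onward, then for every rule,*

$$
\boxed{\ \mathbb E_1[\tau_F]=\frac1h\ln\frac{d_0}{d}+\frac12+\frac{\sigma_1^2}{4}\Big(\frac1{d^2}+\frac1{d_0^2}\Big)-\frac{\mathbb E_1[M_F]}{d}+o(1).\ } \tag{8}
$$

*Proof:* See Appendix D. □

Replacing $F$ by $F-a$ multiplies $H_F$ by $e^{-\theta a}$ and subtracts $a$ from $M_F$. Theorems 2 and 3 therefore give the following comparison.

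**COROLLARY 1 (Lag at equal false-alarm rate).** *Let $a=\theta^{-1}\ln(H_F/H_c)$. Then $\mathbb E_0[\tau_{F-a}]\sim\mathbb E_0[\tau_c]$, and $\mathbb E_1[\tau_{F-a}]-\mathbb E_1[\tau_c]$ converges to*

$$
\boxed{\ T_F=\frac1d\Big(\frac1\theta\ln\frac{H_F}{H_c}-\mathbb E_1[M_F]+\mathbb E_1[M_c]\Big).\ } \tag{9}
$$

We call $T_F$ the *lag* of the rule. It depends neither on $\mu$ nor on the initial state. Its evaluation involves no rare event on the scale $e^{-\Phi/\mu}$.

## IV. Illustrative Design

### A. Network, Hypothesis Test and Local Statistics

In this section $A$ is doubly stochastic and $\gamma=0$. The entries of $x(n)$ are i.i.d. log-likelihood ratios of two distinct, mutually absolutely continuous laws. Let

$$
\psi_0(t)=\ln\mathbb E_0[e^{tx_k}],\qquad D=\mathbb E_1[x_k].
$$

We assume that $\ln\mathbb E_1[e^{t(x_k-D)}]\le s^2t^2/2$ for all $t$. This covers the Gaussian shift in mean and all bounded log-likelihood ratios, including the Laplace example of [1].

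Since $\psi_0(1)=0$, we have $\theta=S$ and $d=D$. The past has the same law under $\mathbb P^*$ as under $\mathbb P_1$.

Let $\delta_{k\ell}$ be the number of hops from agent $\ell$ to agent $k$ in the communication graph, and let $\Delta=\max_{k,\ell}\delta_{k\ell}$. Put

$$
g_k=\sum_{i\ge1}\|b_k(i)-p\|_2^2,\qquad g_{\max}=\max_kg_k .
$$

A rule is *local to $k$* if it uses $Y_\ell(n-j)$ only when $j\ge\delta_{k\ell}$.

### B. A Confirmation Rule

Let each agent keep a counter, initially zero, and send it along with its state:

$$
c_k(n)=\begin{cases}\min\{\Delta+1,\ 1+\min_{\ell:\,\delta_{k\ell}\le1}c_\ell(n-1)\},&y_k(n)>\gamma,\\[2pt] 0,&\text{otherwise.}\end{cases}
$$

Agent $k$ raises an alarm when $c_k(n)=\Delta+1$. By induction on $j\le\Delta$, we have $c_k(n)>j$ exactly when $y_\ell(n-i)>\gamma$ for all $\ell$ and $i$ with $\delta_{k\ell}\le i\le j$. The counter thus implements the local rule

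$$
F^{(k)}_n(Y)=\min\{Y_\ell(n-i):\ \delta_{k\ell}\le i\le\Delta\}. \tag{10}
$$

**THEOREM 4 (Cost of connectivity).** *In the setting of this section:*

*i) For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and the data law, such that*

$$
\Big|T_k-\frac1{SD}\sum_{i\ge1}\sum_{\ell=1}^S\psi_0\big(Sb_{k\ell}(i)\big)\Big|\le\epsilon g_k+C_\epsilon .
$$

*ii) Every rule local to $k$ satisfies*

$$
T_F\ge\frac1S\sum_{\ell=1}^S\delta_{k\ell}-\frac32-\frac{s^2}{2SD^2}.
$$

*iii) The confirmation rule satisfies*

$$
T_{F^{(k)}}\le\Delta+\frac sD\sqrt{2g_{\max}\ln\big(S(\Delta+1)\big)}+\frac{s^2}{SD^2}.
$$

Let $t_{\rm mix}$ be the least $i\ge1$ for which every row of $A^i$ is within $1/4$ of $p$ in total variation.

**COROLLARY 2.** *The constants below depend only on the data law and, in c), on the degree bound.*

*a) For Gaussian data, $|T_k-Sg_k|\le g_k+C$. If $A$ is symmetric, $Sg_k+S-1$ is the mean time needed by the chain $A^2$ to reach $k$ from a uniform start.*

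*b) For bounded log-likelihood ratios, $c\,t_{\rm mix}-C\le\max_kT_k\le C\,t_{\rm mix}$.*

*c) On a connected undirected graph of bounded degree with Metropolis weights, $T_{F^{(k)}}\le C\Delta$ for all $k$. For any choice of local rules, some agent has lag at least $\Delta/2-C$.*

*Proofs:* See Appendix E. □

### C. Analysis of the Results

Standard estimates of hitting and mixing times [19] give the following orders for the lag of the worst agent under Metropolis weights.

| Network | Own state, Gaussian data | Own state, bounded data | Confirmation rule, and best local rule |
|---|---|---|---|
| Ring | $S^2$ | $S^2$ | $S$ |
| Square torus | $S\ln S$ | $S$ | $\sqrt S$ |
| Bounded-degree expander | $S$ | $\ln S$ | $\ln S$ |

The relevant measure of connectivity thus depends on the data. Part i) also gives an operational meaning to the correction term of [1]: $\ln K_k/(SD)$ is, up to the stated error, the number of samples that agent $k$ loses.

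Much of this loss is avoidable without changing the diffusion. An agent's excess false alarms come from fluctuations in its disagreement with the network average, and these cannot push all agents above the average at once. The counter removes them at a cost of the order of the diameter.

All limits here are taken as $\mu\to0$ for a fixed network, so the statements about $S$ concern the limiting constant $T_F$. The benchmark is the centralized recursion with the same step-size, as in [1]. We do not claim that this benchmark is an optimal change detector.

## Appendix A: Three Lemmas

Write $\mathsf n$ for the standard normal density. To tilt a variable $\zeta$ by $t$ means to multiply its law by $e^{t\zeta}$ and normalize.

**LEMMA 1 (Local limit theorem).** *Let $\zeta$ be non-constant with everywhere finite moment generating function, and fix $c_0,t_0,a>0$. Let $V=\sum_{i\in I}\lambda^i\zeta_i$, where $I$ is a set of nonnegative integers containing those in $[c_0/(2\mu),c_0/\mu]$. The $\zeta_i$ are independent copies of $\zeta$, tilted by parameters in $[-t_0,t_0]$. Put $s_V^2=\mathrm{VAR}[V]$. Uniformly in $v$, $I$ and the tilts,*

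$$
\mathbb P[v<V\le v+a]=\frac a{s_V}\Big[\mathsf n\Big(\frac{v-\mathbb EV}{s_V}\Big)+o(1)\Big], \tag{11}
$$

$$
\mathbb P[v<V\le v+a]\le C\sqrt\mu\;e^{-\sqrt\mu\,|v-\mathbb EV|}. \tag{12}
$$

*Proof.* The variance $s_V^2$ has order $1/\mu$. Choose $K_0$ so that the law of $\zeta$ restricted to $[-K_0,K_0]$ is not concentrated at a point. With $\zeta'$ an independent copy, set

$$
\varphi(u)=\mathbb E\big[1-\cos u(\zeta-\zeta');\ |\zeta|,|\zeta'|\le K_0\big].
$$

This function is nonnegative and analytic, and it exceeds $cu^2$ near $0$. The tilted densities are bounded below on $[-K_0,K_0]$, so $|\mathbb Ee^{\mathrm iu\zeta_i}|^2\le1-c\varphi(u)$.

Fix $K$. For $|u|\le K$ and small $\mu$,

$$
\mu\sum_{c_0/(2\mu)\le i\le c_0/\mu}\varphi(u\lambda^i)\ge c_Ku^2 .
$$

Near $u=0$ this follows from the quadratic bound. Elsewhere it holds because the left side converges uniformly to $\int_{c_0/2}^{c_0}\varphi(ue^{-t})\,dt$, which is positive since $\varphi$ has isolated zeros. Hence $|\mathbb Ee^{\mathrm iuV}|\le e^{-c_K'u^2/\mu}$ on $[-K,K]$, whether or not $\zeta$ is lattice.

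For small $u$, Taylor expansion gives $\ln\mathbb Ee^{\mathrm iu(V-\mathbb EV)}=-s_V^2u^2/2+O(|u|^3/\mu)$. By Fourier inversion and dominated convergence,

$$
s_V\,\mathbb E f(V-v)=\mathsf n\big((v-\mathbb EV)/s_V\big)\int f+o(1)
$$

uniformly, for every continuous integrable $f$ whose Fourier transform is supported in $[-K,K]$. The indicator of an interval lies between two such functions whose integrals differ by $O(1/K)$, namely the Beurling–Selberg functions [20]. Letting $K\to\infty$ proves (11).

Finally,

$$
\mathbb E e^{\pm\sqrt\mu(V-\mathbb EV)}\le C. \tag{13}
$$

This bound holds for any index set $I$. Tilting $V$ by $\pm\sqrt\mu$ and applying (11) to the tilted sum gives (12). □

**LEMMA 2 (Return to typical values).** *With $t=\theta/2$, for all $n\ge0$ and real $a$,*

$$
\mathbb P_0\big[\max_kY_k(n)>-a\,\big|\,Y(0)\big]\le C\exp\Big\{ta+t\lambda^n\max_kY_k(0)-c\,\frac{1-\lambda^n}\mu\Big\}.
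$$

*Under $\mathcal H_1$, the same bound holds for $-Y$ with a suitable $t>0$.*

*Proof.* We have $Y_k(n)=\lambda^nb_k(n)Y(0)+\sum_{i<n}\lambda^ib_k(i+1)z(n-i)$. Since $\chi$ is locally Lipschitz and $\kappa$ is convex,

$$
\chi(t\lambda^ib_k(i+1))\le\kappa(t\lambda^i)+C\varrho^i\le\lambda^i\kappa(t)+C\varrho^i .
$$

As $\kappa(t)<0$, Chernoff's bound gives the claim. Under $\mathcal H_1$, choose $t$ with $\mathbb E_1e^{-t\zeta}<1$ and argue in the same way. □

We shall use that $(1-\lambda^n)/\mu\ge c\min(n,1/\mu)$.

**LEMMA 3 (Restarts).** *Let $R=\lceil\mu^{-4}\rceil$. Suppose that whenever $\|y(jR)\|\le1/\mu$, an alarm occurs in the next $R$ steps with conditional probability at least $q>0$. Then, for any initial state and small $\mu$,*

$$
\mathbb E[\tau_F]\le R\,\frac{q^{-1}+2\mu\|y(0)\|}{1-C\mu}.
$$

*Proof.* Let $\nu=\min(\lceil\tau_F/R\rceil,J)$ for an integer $J$. The expected number of indices $j<\nu$ with $\|y(jR)\|\le1/\mu$ is at most $1/q$.

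Also $\|y((j+1)R)\|\le\frac12\|y(jR)\|+\omega_j$, where $\omega_j$ is independent of the past up to time $jR$ and has mean at most $\mathbb E\|x\|$. Summing and using Wald's identity gives

$$
\mathbb E\sum_{j<\nu}\|y(jR)\|\le2\|y(0)\|+C\,\mathbb E\nu .
$$

The expected number of remaining indices is at most $\mu$ times this quantity. Thus $\mathbb E\nu\le q^{-1}+2\mu\|y(0)\|+C\mu\,\mathbb E\nu$. Let $J\to\infty$. □

## Appendix B: Proof of Theorem 1

*Step 1: change of measure.* Apply the trapezoidal rule to $t\mapsto\kappa(\theta e^{-t})$. Since $\kappa(\theta)=0$,

$$
\Lambda_\mu:=\ln\mathbb E_0e^{\theta U(0)}=\sum_{i\ge0}\kappa(\theta\lambda^i)=-\Phi/h+O(\mu).
$$

Let $\tilde{\mathbb P}$ have density $e^{\theta U(0)-\Lambda_\mu}$ with respect to $\mathbb P_0$. The inputs remain independent, and $\zeta(-i)$ is tilted by $\theta\lambda^i$. Riemann sums give

$$
\tilde{\mathbb E}U(0)=\frac1h\int_0^1\kappa'(\theta t)\,dt+O(1)=O(1),\qquad
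\mu\widetilde{\mathrm{VAR}}[U(0)]\to\int_0^1t\,\kappa''(\theta t)\,dt=\frac{\kappa'(\theta)}\theta. \tag{14}
$$

Put $G_\mu=\max_{\mathcal N}F_n(Y)-U(0)$. For every real $a$,

$$
\mathbb P_0[U(0)+G_\mu>a]=e^{\Lambda_\mu-\theta a}\;\tilde{\mathbb E}\big[e^{-\theta(U(0)-a)};\ U(0)-a>-G_\mu\big]. \tag{15}
$$

*Step 2: localization.* Let $L=\lceil\mu^{-1/10}\rceil$. Let $G^L$ be $\max_{\mathcal N}F_n(Z)$ computed with the inputs $z(j)$, $j\le-L$, set to zero.

Only finitely many times enter $\mathcal N$. For each of them, (1) shows that $U(n)-U(0)-W(n)$ equals $\pm\mu$ times a finite sum of values $U(j)$. Under $\tilde{\mathbb P}$, these values have $L^4$ norm $O(\mu^{-1/2})$, by (13) and (14). Comparing (2) with (3), we obtain $\tilde{\mathbb E}|G_\mu-G^L|^4=O(\mu^2)$.

Both $|G_\mu|$ and $|G^L|$ are bounded by $C+\sum_j\alpha_j\|z(j)\|$, with deterministic $\alpha_j\ge0$ and $\sum_j\alpha_j\le C$. By Jensen's inequality, their exponential moments of each order are bounded.

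The integrand in (15) is at most $e^{\theta G_\mu}$. By the Cauchy–Schwarz inequality, the event $|G_\mu-G^L|>\epsilon$ contributes $O(\mu)$, uniformly in $a$. Up to this error, the expectation in (15) lies between the two values obtained by replacing $G_\mu$ with $G^L\pm\epsilon$.

*Step 3: the remote past.* Write $U(0)=U'+V$ with $V=\sum_{i\ge L}\lambda^i\zeta(-i)$. Then $V$ is independent of $(U',G^L)$. The two values just described are

$$
\tilde{\mathbb E}\big[e^{\theta(G^L\pm\epsilon)}\,w_\mu(a-G^L\mp\epsilon-U')\big],\qquad 
w_\mu(v)=\tilde{\mathbb E}\big[e^{-\theta(V-v)};\,V>v\big]. \tag{16}
$$

By (14), $\tilde{\mathbb E}V=O(L)$ and $\mu\widetilde{\mathrm{VAR}}[V]\to\kappa'(\theta)/\theta$. Approximating the exponential by step functions in (11) gives, uniformly in $v$,

$$
w_\mu(v)=\sqrt{\frac\mu{2\pi\theta\kappa'(\theta)}}\,\Big[e^{-\mu\theta v^2/(2\kappa'(\theta))}+o(1)\Big].
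$$

Take $a=0$. The argument of $w_\mu$ in (16) is $o(\mu^{-1/2})$ in probability. Moreover, $G^L$ converges in distribution to $\max_{\mathcal N}F_n(Z)$ under $\mathbb P^*$, and $e^{\theta G^L}$ is uniformly integrable. Letting $\mu\to0$ and then $\epsilon\to0$ proves (4).

The expectation in (4) is the $\mathbb M$-measure of the event that some alarm occurs in $\mathcal N$. The last assertion of the theorem follows by inclusion–exclusion. □

We record two consequences. First, the limits in Theorem 1 are invariant under time shifts, because $Y$ is stationary. Second, $\sup_vw_\mu(v)\le C\sqrt\mu$, so (15) and (16) give

$$
\mathbb P_0\big[\max_kY_k(0)>a\big]\le C\mathscr P_\mu e^{-\theta a}\qquad\text{for all real }a. \tag{17}
$$

## Appendix C: Proof of Theorem 2

*Step 1: alarms far apart are rare.* An alarm at time $n$ forces some entry of $Y(n),\dots,Y(n-r)$ to exceed a fixed constant. Apply Lemma 2, and use (17) to integrate the factor $e^{(\theta/2)\max_kY_k(0)^+}$. For every rule, this yields

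$$
\mathbb P_0[\text{alarms at }0\text{ and }n]\le C\mathscr P_\mu\,e^{-c\min(|n|,1/\mu)}. \tag{18}
$$

Hence $\Sigma_F:=\sum_{n\in\mathbb Z}\mathbb M(\text{alarms at }0\text{ and }n)$ is finite. In particular, $\mathbb M$-almost every configuration with an alarm at $0$ is finite.

*Step 2: intensities.* Integrating over $u\in(-M_F,-M'_F]$ shows that

$$
H_F=\mathbb M(\text{the first alarm occurs at }0)\le K_F .
$$

Let $\mathcal V_F(N)=\mathbb M(\text{some alarm in }[1,N])$. By shift invariance, its increments decrease to $H_F$. The Cauchy–Schwarz inequality, applied to the number of alarms in $[1,N]$, gives $(NK_F)^2\le\mathcal V_F(N)\,N\Sigma_F$. Therefore

$$
H_F=\lim_{N\to\infty}\frac{\mathcal V_F(N)}N\ge\frac{K_F^2}{\Sigma_F}>0. \tag{19}
$$

Fix a pattern $\sigma$ and a large integer $J$. Consider the event that an episode with pattern $\sigma$ starts at $0$, and the event that the alarm configuration in $[-J,J]$ is $\sigma$. By (18), their probabilities differ by at most $Ce^{-cJ}\mathscr P_\mu$. Apply Theorem 1 and let $J\to\infty$. The first probability is then $(\mathbb M(\mathcal A=\sigma)+o(1))\mathscr P_\mu$.

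In the same way, some episode starts at $0$ with probability $(H_{F^{\max}}+o(1))\mathscr P_\mu$. By Step 1, the rates of the finite patterns sum to $H_{F^{\max}}$.

*Step 3: independent blocks.* Let $m=\lceil\mu^{-3}\rceil$ and $Y^\circ(n)=\sum_{i<m}\lambda^iA^{i+1}z(n-i)$. Consider either the stationary solution of (1) or a solution with $\|y(0)\|\le1/\mu$. For $n\ge m$,

$$
\mathbb E_0\|Y(n)-Y^\circ(n)\|\le\lambda^m\,\mathbb E_0\|Y(n-m)\|\le C\mu^{-2}e^{-\mu^{-2}}=o(\mathscr P_\mu).
$$

Theorem 1, applied to $F\pm\epsilon$, gives in steady state

$$
\mathbb P_0[-\epsilon<F_n(Y)\le\epsilon]\sim K_F(e^{\theta\epsilon}-e^{-\theta\epsilon})\mathscr P_\mu .
$$

Letting $\epsilon\to0$, we conclude that at any time $n\ge m+r$ the alarm indicators of these solutions and of $Y^\circ$ differ with probability $o(\mathscr P_\mu)$, uniformly. Over a horizon of order $1/\mathscr P_\mu$, they therefore all agree with probability tending to one.

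Cut time into blocks of length $R=\lceil\mu^{-4}\rceil$. The *core* of a block consists of its instants at distance at least $2m$ from both ends. Over the horizon considered, the expected number of episodes starting outside the cores is $O(m/R)\to0$.

By (18), the expected number of pairs of episodes in one core is at most $CR^2\mathscr P_\mu e^{-c/\mu}=o(R\mathscr P_\mu)$. So a core contains exactly one episode, with pattern $\sigma$, with probability $(\mathbb M(\mathcal A=\sigma)+o(1))R\mathscr P_\mu$. It contains more than one with probability $o(R\mathscr P_\mu)$.

The same estimates hold for $Y^\circ$, and for $Y^\circ$ the cores are independent and identically distributed. The law of small numbers proves i).

*Step 4: the first alarm.* A fixed initial state has $\max_kY_k(0)\le-c/\mu$. By Lemma 2, an alarm before time $m+r$ has probability at most $Cme^{-c/\mu}$. Step 3 with $\mathcal F=\{F\}$ now gives the exponential limit, and Fatou's lemma gives $\liminf H_F\mathscr P_\mu\mathbb E_0\tau_F\ge1$.

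Step 3 also verifies the hypothesis of Lemma 3 with $q=(H_F-o(1))R\mathscr P_\mu$. This gives the matching upper bound and proves ii).

*Step 5: the centralized constant.* We have $\mathcal V_c(N+1)=\mathbb E_0\exp(\theta\max_{0\le n\le N}W(n))$. Spitzer's identity [21] states that, for $0<t<1$,

$$
\sum_{N\ge0}t^N\,\mathbb E_0e^{\theta\max_{0\le n\le N}W(n)}=\exp\sum_{n\ge1}\frac{t^n}n\,\mathbb E_0e^{\theta W(n)^+}.
$$

Since $\mathbb E_0e^{\theta W(n)}=1$, we have $\mathbb E_0e^{\theta W(n)^+}=2-\mathbb E_0\min(1,e^{\theta W(n)})$. Multiply the identity by $(1-t)^2$, let $t\uparrow1$, and use (19). This gives (7). □

## Appendix D: Proof of Theorem 3

All probabilities refer to $\mathcal H_1$. Write $\tau,M,M'$ for $\tau_F,M_F,M'_F$, and put

$$
N=\lceil\mu^{-2}\rceil,\qquad L=\lceil\mu^{-1/10}\rceil,\qquad B=\mu^{-1/100}.
$$

A quantity is *negligible* if it is $O(\mu^j)$ for every $j$.

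The walk $W(-n)$ has negative drift, so Chernoff's bound gives $\mathbb P[F_{-n}(Z)>a]\le Ce^{-c(a+n)}$ for $a,n\ge0$. Hence $M$ and $M'$ have moments of all orders. The variable $M'+\zeta(0)$ is distributed as $M$ and is independent of $\zeta(0)$. It follows that

$$
\mathbb E[M-M']=d,\qquad 
\rho:=\frac{\mathbb E[M'^2-M^2]}{2d}=\frac{d^2+\sigma_1^2}{2d}-\mathbb E[M]. \tag{20}
$$

*Step 1: a renewal estimate.* Let $\mathcal R(I)=\sum_{n=1}^{N-2L}\mathbb P[U(n)\in I]$. We claim that for each fixed $a>0$,

$$
\mathcal R\big((v,v+a]\big)\to a/d\qquad\text{uniformly in }|v|\le\mu^{-1/3}. \tag{21}
$$

Let $n^*=h^{-1}\ln(d_0/d)$. Then $\mathbb EU(n)=d(1-\lambda^{n-n^*})/\mu$.

For $|n-n^*|\le K\mu^{-1/2}$, this mean is $d(n-n^*)+O(K^2)$, and the variance is constant up to a factor $1+o(1)$. By (11), these terms form a Riemann sum. Its value tends to $a/d$ when $\mu\to0$ and then $K\to\infty$.

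For the other $n$, we have $|\mathbb EU(n)|\ge c\min(|n-n^*|,1/\mu)$. By (12), those with $n\ge n^*/2$ contribute at most $Ce^{-cK}+o(1)$. By (13), the rest contribute a negligible amount. This proves (21).

*Step 2: a typical event.* Let $\Omega$ be the event that the following three conditions hold.

- (a) $\|z(n)\|\le B$ for $1\le n\le N$.
- (b) $|U(n)-\mathbb EU(n)|\le\mu^{-2/3}$ for $1\le n\le N$.
- (c) There are no $n\ge2L$ and $n'\in[n+L,N]$ with $F_n(Y)>0$ and $F_{n'}(Y)\le0$.

Conditions (a) and (b) fail with negligible probability. When they hold, the increments of $U$ are $O(B)$ and $\tau>2L$. They also give

$$
\|Y(n)-U(n)\mathbf 1\|+|F_n(Y)-U(n)|\le CB,\qquad 2L\le n\le N .
$$

An alarm at such a time $n$ then implies $\min_kY_k(n)\ge-CB$. By Lemma 2, each pair $(n,n')$ violates (c), with (a) and (b) holding, with probability at most $Ce^{CB-cL}$. So $\mathbb P[\Omega^c]$ is negligible.

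On $\Omega$ we have $\tau\le N$ and $|U(\tau)|\le CB$. Moreover, by (c), for $2L<n\le N$,

$$
\tau=n\iff\max_{n-L\le j\le n}F_j(Y)>0\ge\max_{n-L\le j<n}F_j(Y). \tag{22}
$$

*Step 3: the average state at the alarm.* Build a free process, with origin at time $n$, from the window of inputs $z(n-2L+1),\dots,z(n)$, setting earlier inputs to zero. Let $M_n$ and $M'_n$ be the maxima of $F$ along this process over the lags $[-L,0]$ and $[-L,-1]$. Let $X_n$ be $U(n-2L)$ plus the sum of the values of $\zeta$ in the window.

Suppose that $\Omega$ holds and that either $\tau=n$ or $-M_n<X_n\le-M_n'$. Then $|U|\le CLB$ throughout the window. Comparing (1) with (3), we find that $U(n)$ and the two maxima in (22) equal $X_n$, $X_n+M_n$ and $X_n+M'_n$, respectively, up to $O(\mu L^2B)=o(\sqrt\mu)$.

Therefore, on $\Omega$, the events $\{\tau=n\}$ and $\{-M_n<X_n\le-M_n'\}$ coincide unless $X_n$ is within $\sqrt\mu$ of $-M_n$ or of $-M_n'$.

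The window is independent of $U(n-2L)$, and its law does not depend on $n$. At negligible cost, we may replace $\Omega$ by the requirement that (a) holds in the window. Conditionally on the window, summation over $n$ becomes integration against a translate of $\mathcal R$ by $O(LB)$, to which (21) applies.

The integrals of $|X_n|$ so obtained are at most $C(1+|M_n|+|M_n'|)^2$. The pair $(M_n,M_n')$ converges in distribution to $(M,M')$ with bounded moments of each order. By (21), the two exceptional intervals of length $2\sqrt\mu$ contribute $o(1)$, and

$$
\mathbb E[U(\tau);\Omega]\to\frac1d\,\mathbb E\int_{-M}^{-M'}u\,du=\rho. \tag{23}
$$

*Step 4: optional stopping.* The variable $\xi(n)=d-\mu U(n)$ satisfies

$$
\xi(0)=d_0,\qquad \xi(n)=\lambda\xi(n-1)-\mu(\zeta(n)-d).
$$

Let $f=f_0+\mu f_1$, where $f_0,f_1$ are fixed smooth functions of compact support that equal $\ln\xi$ and $\sigma_1^2/(4\xi^2)$ on $[d/4,4d_0]$. In a Taylor expansion, the two terms $\pm\mu^2\sigma_1^2/(2\xi^2)$ cancel. This leaves

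$$
\mathbb E f\big(\lambda\xi-\mu(\zeta-d)\big)-f(\xi)=-h+O(\mu^3),\qquad \xi\in[d/2,2d_0].
$$

On $\Omega$, the process $\xi(n)$ stays in this interval before $\tau$. Since $f$ is bounded, optional stopping at $\tau\wedge N$ gives, up to a negligible term,

$$
(h+O(\mu^3))\,\mathbb E[\tau\wedge N]=f(d_0)-\mathbb E[f(d-\mu U(\tau));\Omega].
$$

By (23), the right side equals

$$
\ln\frac{d_0}d+\frac{\mu\sigma_1^2}4\Big(\frac1{d_0^2}-\frac1{d^2}\Big)+\frac{\mu\rho}d+o(\mu).
$$

Dividing by $h$ and inserting (20) gives (8) for $\mathbb E[\tau\wedge N]$.

Finally, Lemma 2 verifies the hypothesis of Lemma 3 with $q=1/2$. Restarting at time $N$ gives

$$
\mathbb E[(\tau-N)^+]\le CR\,\mathbb E[1+\|y(N)\|;\ \tau>N],
$$

which is negligible by the Cauchy–Schwarz inequality. □

## Appendix E: Proofs for Section IV

We use Kingman's inequality [22]: a random walk started at $0$, whose steps have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$. It gives

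$$
0\le\mathbb E_1M_c\le\frac{s^2}{2SD}.
$$

Since $Q_i\mathbf 1=0$, the variable $\eta_k(n)$ is centered under $\mathcal H_1$. It is sub-Gaussian with variance proxy $s^2g_k$.

*Proof of Theorem 4(i).* Put $v_i=Sb_k(i)$. For $n\ge1$, the inequality $\min(a,b)\le\sqrt{ab}$ gives

$$
\mathbb M(\text{alarms of }k\text{ at }0\text{ and }n)\le\mathbb E^*e^{S(Z_k(0)+Z_k(n))/2}.
$$

By independence of the inputs and convexity of $\chi$, the logarithm of the right side is

$$
\sum_{i=1}^n\chi(v_i/2)+\sum_{i\ge1}\chi\Big(\frac{v_i+v_{i+n}}2\Big)\le\ln K_k-\sum_{i=1}^n\Big[\frac{\chi(v_i)}2-\chi(v_i/2)\Big].
$$

The function $\psi_0(t)/2-\psi_0(t/2)$ is nonnegative and increasing for $t\ge0$. At $t=1$ it equals $\beta:=-\psi_0(1/2)>0$. Some entry of $v_i$ is at least $1$, so each bracket is at least $\beta$.

Thus $\Sigma_k\le K_k\coth(\beta/2)$, and (19) gives, for every network,

$$
K_k\tanh(\beta/2)\le H_k\le K_k .
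$$

The same argument with $b_k(i)$ replaced by $p$ gives $\tanh(\beta/2)\le H_c\le1$.

Next, $\mathbb E_1M_k\ge\mathbb E_1\eta_k(0)=0$. In the other direction, for every $t>0$,

$$
\begin{aligned}
\mathbb E_1M_k&\le\mathbb E_1\sup_{n\ge0}\big(W(-n)+nD/2\big)+\mathbb E_1\sup_{n\ge0}\big(\eta_k(-n)-nD/2\big)\\
&\le\frac{s^2}{SD}+\frac{ts^2g_k}2-\frac1t\ln\big(1-e^{-tD/2}\big).
\end{aligned}
$$

The second supremum was bounded by $t^{-1}$ times the logarithm of a sum of exponentials. Take $t=2\epsilon D/s^2$ and substitute into (9), using (5). □

*Proof of Theorem 4(ii).* By (20), the function $d^{-1}\mathbb P_1[-M_F<u\le-M_F']$ is a probability density in $u$. Let $U_F$ have this density. Since $\mathbb P^*$ and $\mathbb P_1$ agree on the past,

$$
H_F=SD\,\mathbb Ee^{-SU_F},\qquad \mathbb EU_F=\frac{d^2+\sigma_1^2}{2d}-\mathbb E_1M_F .
$$

Define $\Gamma(X)=\ln\mathbb Ee^{-SX}+S\,\mathbb EX$. Then (9) becomes

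$$
SD\,T_F=\Gamma(U_F)-\Gamma(U_c).
$$

The functional $\Gamma$ is nonnegative by Jensen's inequality, and it is additive over independent summands.

Let $J$ be the sum of the samples $x_m(-i)$ with $0\le i\le\delta_{km}-2$. These are the samples that cannot have reached agent $k$ by time $0$. By (3) and the triangle inequality for hop counts, each of them has coefficient $-1/S$ in every $Z_\ell(-j)$ with $j\ge\delta_{k\ell}$.

For a rule local to $k$, the pair $(M_F+J/S,\ M'_F+J/S)$ is therefore independent of $J$. Hence $U_F$ is distributed as $J/S$ plus an independent variable. Since $\mathbb E_1e^{-J}=1$,

$$
\Gamma(U_F)\ge\Gamma(J/S)=D\sum_m(\delta_{km}-1)^+ .
$$

Finally, $U_c\ge0$, so $\Gamma(U_c)\le S\,\mathbb EU_c\le SD/2+s^2/(2D)$. □

*Proof of Theorem 4(iii).* The rule $F=F^{(k)}$ satisfies $F_n(Y)\le\min_\ell Y_\ell(n-\Delta)\le U(n-\Delta)$. By (19), $H_F\le H_c$. Also,

$$
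M_F\ge F_0(Z)\ge\min_{0\le i\le\Delta}W(-i)+\min_{\ell,\ 0\le i\le\Delta}\eta_\ell(-i).
$$

Reversing the walk shows that the first minimum has mean at least $-\Delta D-\mathbb E_1M_c$. By the sub-Gaussian maximal inequality, the second has mean at least $-s\sqrt{2g_{\max}\ln(S(\Delta+1))}$. Substitute into (9). □

*Proof of Corollary 2.* a) Here $\psi_0(t)=Dt(t-1)$, so $\ln K_k=DS^2g_k$. Apply Theorem 4(i) with $\epsilon=1$.

For symmetric $A$, we have $g_k=\sum_{i\ge1}([A^{2i}]_{kk}-1/S)$. The mean hitting time of $k$ from stationarity for an irreducible aperiodic chain $P$ with uniform stationary law is $S\sum_{i\ge0}([P^i]_{kk}-1/S)$ [19]. Take $P=A^2$.

b) The function $f(t)=\psi_0(t)-D(t-1)$ has $f''>0$ and $f(1)=f'(1)=0$. It grows linearly because the statistic is bounded. Hence $f(t)$ is comparable to $(\sqrt t-1)^2$ on $[0,\infty)$.

It follows that $S^{-1}\ln K_k$ is comparable to $\sum_i\mathsf h_k(i)$, where

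$$
\mathsf h_k(i)=\sum_\ell\big(\sqrt{b_{k\ell}(i)}-\sqrt{p_\ell}\big)^2 .
$$

Since $g_k\le4\sum_i\mathsf h_k(i)$, the error $\epsilon g_k$ in Theorem 4(i) is absorbed by taking $\epsilon$ small.

Let $\mathsf v_k(i)$ be the total-variation distance between $b_k(i)$ and $p$. Then $\mathsf v_k(i)^2\le\mathsf h_k(i)\le2\mathsf v_k(i)$. This distance is nonincreasing in $i$ and is at most $2^{-j}$ at time $jt_{\rm mix}$ [19]. For some $k$, it exceeds $1/4$ for all $1\le i<t_{\rm mix}$. Therefore

$$
\frac{t_{\rm mix}-1}{16}\le\max_k\sum_{i\ge1}\mathsf h_k(i)\le4t_{\rm mix}.
$$

c) Let $\nu$ bound the size of a neighborhood, including the agent itself. Metropolis weights are symmetric, and all edge weights and self-weights are at least $1/\nu$. Hence $I-A^2\succeq(2/\nu)(I-A)$.

Writing $\dagger$ for the pseudoinverse, we get $g_k\le(\nu/2)[(I-A)^\dagger]_{kk}$. By convexity, the last entry is at most the largest effective resistance for the conductances $a_{k\ell}$, which is at most $\nu\Delta$. Also $S\le\nu^\Delta$. Theorem 4(iii) now gives $T_{F^{(k)}}\le C\Delta$.

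For two agents at distance $\Delta$, the mean distances sum to at least $\Delta$. The lower bound follows from Theorem 4(ii). □
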